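# On the Distance Theorem for Convex Quadratic Forms of Given Rank or Corank

Claude

*Autonomous unpublished manuscript*

Convex quadratic forms on real Banach spaces are approximated, in the operator norm, by forms of corank at least $k$ or of rank at most $k$. Requiring the approximating form to be convex multiplies the distance by at most $\sqrt k$ in the first case and $1+\sqrt k$ in the second. Corank one gives Zolezzi's distance theorem. Suitable finite dimensional norms show that both factors have the optimal order. Over all spaces, a constant factor is restored by an exponential increase of the rank, but not by a subexponential one. For kernels, no surplus of dimension restores it.

Keywords: Conditioning, distance theorem, Eckart-Young theorem, convex quadratic forms, low rank approximation

2020 Mathematics Subject Classification: 49K40, 46B07, 47B06, 15A60

## 1. Introduction

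The theorem of Eckart and Young [6] describes the nearest matrices of any prescribed rank. In the Euclidean operator norm, a positive semidefinite matrix has a nearest matrix of rank at most $k$ which is again positive semidefinite. For arbitrary norms, Gastinel's theorem [8] treats corank one: the distance from an invertible $A$ to the singular matrices is $1/\|A^{-1}\|$.

Zolezzi [14] proved that a well-conditioned convex quadratic form on a Banach space has this same distance from the ill-conditioned *convex* forms. He observed that this does not follow from the classical result, because restricting the competitors might increase the distance. His theorem shows that in corank one it does not. Later condition number and radius theorems, such as [15] and [5], also concern the first loss of regularity.

In this paper we ask what convexity costs in the remaining cases of the Eckart-Young theorem. If a convex form is near some operator with a $k$-dimensional kernel, how near is it to a convex form with a $k$-dimensional set of minimizers? If it is near an operator of rank $k$, how near is it to a convex form depending on $k$ linear functionals?

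The closest earlier estimates known to us concern the rank. The comparison of approximation and Gelfand numbers [11], applied to a square root of the form, bounds the loss by a factor of order $k$. For the entrywise maximum norm, cross approximation gives $(k+1)^2$, by [7] and [4, Theorem 1]. A gap of order at least $\sqrt n$ caused by positivity appears in [1], for the different problem of decomposing an $n\times n$ matrix into rank one terms.

In Section 3 we bound the loss, in every real Banach space, by $\sqrt k$ for corank $k$ and by $1+\sqrt k$ for rank $k$. We also obtain the factor $9$ if the rank may grow to $5^k$. In Section 4 we show that, for the rank, neither the order $\sqrt k$ nor the exponential growth can be improved.

Kernels are harder. In Section 5 we construct spaces in which a scalar product has an extension of bounded norm, while forms far from its multiples do not. In Section 6 we deduce that the order $\sqrt k$ is optimal for corank $k$, even for forms which are near symmetric forms with arbitrarily large kernels. We also show that symmetry alone can cost a factor of this order.

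The lower bounds use specially constructed norms, and those of Section 6 are in very large dimension. We do not determine the best numerical constants.

## 2. Notations and Basic Definitions

Let $E$ be a real Banach space. We identify $A\in\mathcal L(E,E^*)$ with the bilinear form $A(x,y)=\langle Ax,y\rangle$, and write $A[x]=A(x,x)$. The symmetric nonnegative forms are called *convex*, and their set is $S(E,E^*)$. For such forms $\|A\|=\sup\{A[x]:\|x\|\le1\}$. Put

$$d_k(A)=\inf\{\|A-B\|:\dim\ker B\ge k\},\qquad a_k(A)=\inf\{\|A-B\|:\operatorname{rank}B\le k\},$$

where $B\in\mathcal L(E,E^*)$ and $k\ge1$, with $k\le\dim E$ in the first definition. We write $d_k^s,a_k^s$ when $B$ is required to be symmetric, and $d_k^+,a_k^+$ when it is required to be convex. Thus

$$d_k\le d_k^s\le d_k^+,\qquad a_k\le a_k^s\le a_k^+ .$$

For well-conditioned, that is coercive, $A\in S(E,E^*)$, the proof of [14, Theorem 3.3] gives $d_1^+(A)=d_1(A)=1/\|A^{-1}\|$.

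All six distances are continuous in $A$. Hence a convex example in finite dimensions can be made positive definite, with arbitrarily small changes of the distances. We shall use this without further comment.

Euclidean norms are denoted by $|\cdot|$. If $W$ is a Euclidean subspace with orthonormal basis $(e_i)$, then $\operatorname{tr}_WX=\sum_iX[e_i]$. If a bounded set $V$ spans a finite dimensional space, the norm *generated* by $V$ has the closed convex hull of $\pm V$ as its unit ball. For this norm

$$\|X\|=\sup\{|X(v,w)|:v,w\in V\}.\tag{1}$$

## 3. The Distance Theorem for Given Rank or Corank

The first lemma is a quantitative instance of the link between Hilbert space factorization and domination by convex forms, for which see [9, Theorem 1.2].

**Lemma 3.1.** *Let $D\in\mathcal L(E,E^*)$ and let $F\subset E$ be a subspace of dimension at most $k$. There is $Q\in S(E,E^*)$ with $\|Q\|\le\sqrt k\,\|D\|$ and $|D[u]|\le Q[u]$ for $u\in F$.*

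**Proof.** We may assume $\|D\|=1$ and $F\neq0$. By John's theorem [13, Chapter 3], $F$ has a Euclidean norm such that

$$\|u\|^2\le|u|^2=\sum_ic_i\varphi_i(u)^2,$$

where $c_i>0$, $\sum c_i=\dim F$ and $\|\varphi_i\|=1$. Extend the $\varphi_i$ to $E$ with the same norm, take an orthonormal basis $(e_j)$ of $F$, and put

$$Q_1[x]=\sum_ic_i\varphi_i(x)^2,\qquad Q_2[x]=\sum_jD(e_j,x)^2=\sup_{u\in F,\,|u|\le1}D(u,x)^2 .$$

Then $\|Q_1\|\le k$, $\|Q_2\|\le1$, and $D[u]^2\le Q_1[u]Q_2[u]$ on $F$. Take $Q=(k^{-1/2}Q_1+k^{1/2}Q_2)/2$. □

**Lemma 3.2.** *Let $A,Q\in S(E,E^*)$ satisfy $A[u]\le Q[u]$ on a subspace $F$. If $\operatorname{codim}F\le k$, then $a_k^+(A)\le\|Q\|$. If $\dim F=k$, then $d_k^+(A)\le\|Q\|$.*

**Proof.** There are a Hilbert space $H$ and a bounded map $j:E\to H$ with dense range such that $(A+Q)[x]=|jx|^2$. Then $A=j^*Tj$ and $Q=j^*(I-T)j$, with $T$ selfadjoint and $0\le T\le I$. Let $P$ be the spectral projection of $T$ for $(1/2,1]$, and let $B=j^*TPj$. This form is convex. Since $0\le T(I-P)\le I-T$, we have $\|A-B\|\le\|Q\|$.

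On $\operatorname{cl}jF$ we have $\langle Th,h\rangle\le|h|^2/2$. The opposite strict inequality holds for nonzero $h\in PH$. Hence

$$PH\cap\operatorname{cl}jF=\{0\}.\tag{2}$$

If $\operatorname{codim}F\le k$, then $\operatorname{cl}jF$ has codimension at most $k$ in $H$. So $\operatorname{rank}B\le k$ by (2).

Now let $\dim F=k$ and $m=\dim jF$. By (2), $I-P$ is one-to-one on $jF$, so $\ker P$ contains orthonormal vectors $h_1,\dots,h_m$. Choose $x_i\in E$ with $jx_i$ close to $h_i$. The operator

$$Rh=h+\sum_i\langle h,h_i\rangle(jx_i-h_i)$$

is then close to $I$, and the convex form $(R^{-1}j)^*TP(R^{-1}j)$ is as close to $B$ as we wish. Its kernel contains $\ker j$, of dimension at least $k-m$. It also contains the $x_i$, which are independent modulo $\ker j$. □

We can now extend the distance theorem.

**Theorem 3.3.** *For every real Banach space $E$ and every $A\in S(E,E^*)$,*

$$d_k^+(A)\le\sqrt k\,d_k(A),\tag{3}$$

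$$a_k^+(A)\le(1+\sqrt k)\,a_k(A),\tag{4}$$

$$a_{5^k}^+(A)\le9\,a_k(A).\tag{5}$$

**Proof.** Let $F\subset\ker B$ have dimension $k$. Then $A[u]=(A-B)[u]$ on $F$, and the two lemmas give (3).

For the other inequalities let $\operatorname{rank}B\le k$, $F=\ker B$ and $\delta=\|A-B\|$. Let $D$ be the symmetric part of $A-B$. Since $D[u]=A[u]\ge0$ on $F$, any subspace on which $D$ is negative definite has dimension at most $k$. The set

$$\mathcal Q=\{Q\in S(E,E^*):\|Q\|\le\sqrt k\,\delta\}$$

is convex, and compact for pointwise convergence. We claim that $D+Q$ is convex for some $Q\in\mathcal Q$.

Given $y_1,\dots,y_n\in E$, diagonalize the matrix $(D(y_i,y_j))$ by an orthogonal matrix. This yields $D$-orthogonal vectors $z_i$ such that $\sum X[z_i]=\sum X[y_i]$ for every form $X$. At most $k$ of them have $D[z_i]<0$. Lemma 3.1, applied to their span, gives $Q\in\mathcal Q$ with

$$\sum_i(D+Q)[y_i]\ge0 .$$

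Nonnegative weights can be absorbed in the $y_i$. By separation, the compact convex set $\{((D+Q)[y_i])_i:Q\in\mathcal Q\}$ therefore meets the nonnegative orthant. Compactness of $\mathcal Q$ proves the claim. Lemma 3.2, applied to $A$ and $D+Q$, gives (4).

Inequality (5) follows from a standard net argument. The open unit ball of $E/F$ contains at most $5^k$ points such that every point of the ball is at distance less than $1/2$ from one of them. Lift them to $x_i\in E$ with $\|x_i\|<1$. For $\|x\|<1$, successive approximation gives $z=\sum_{l\ge0}2^{-l}x_{i_l}$ with $x-z\in F$. Thus $A[x-z]\le9\delta$.

Write $A=j^*j$, with $j$ taking values in a Hilbert space, and let $P$ be the orthogonal projection onto the span of the $jx_i$. Then $0\le(A-j^*Pj)[x]\le A[x-z]\le9\delta$, which proves (5). □

For $k=1$, (3) is the equality $d_1^+=d_1$ underlying Zolezzi's theorem. In a Hilbert space, Lemma 3.2 applies with $Q[x]=\|A-B\|\,\|x\|^2$, and gives $d_k^+=d_k$ and $a_k^+=a_k$ for every $k$.

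## 4. Forms of Small Rank

The examples of this section use a norm for which a small perturbation must have nearly the same trace on each of many blocks. Convexity controls that trace on one block, hence on all of them.

**Proposition 4.1.** *Let $L\ge1$ and $0<\mu<1$. Suppose that $\mathbb R^m$ has $2(L+1)$ orthonormal bases such that $|\langle x,x'\rangle|\le\mu$ for vectors from different bases. Then there are a norm on $\mathbb R^{(L+2)m}$ and a convex form $A$ such that*

$$a_{2m}^s(A)\le1,\qquad a_r^+(A)\ge\frac{1-\mu}{7\mu}\quad\text{for }m\le r\le\mu Lm .$$

**Proof.** Label the bases $\mathcal B_{l,\sigma}$, where $0\le l\le L$ and $\sigma=\pm1$. Put $\rho^2=1/(2\mu)$. Parseval's identity gives $\mu\ge m^{-1/2}$, so $\rho^2\le\sqrt m/2$.

Let $E$ be the orthogonal sum of copies $H_0,\dots,H_L,H_*$ of $\mathbb R^m$. Write $x^{(l)}$ and $x^{(*)}$ for the copies of $x$, and let $F=H_1\oplus\dots\oplus H_L$. In terms of the orthogonal projections, define symmetric forms by

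$$A[z]=|P_Fz|^2,\qquad D[z]=|P_Fz|^2+|P_0z|^2-|P_*z|^2 .$$

Give $E$ the norm generated by the vectors

$$v=\rho\,(x^{(l)}+\sigma x^{(*)}),\qquad x\in\mathcal B_{l,\sigma},\tag{6}$$

together with all $y\in F$ such that

$$|y|\le1,\qquad\rho\,|\langle y,x^{(l)}\rangle|\le1\quad(l\ge1,\ x\in\mathcal B_{l,\pm1}).\tag{7}$$

These vectors span $E$. For two vectors of type (6),

$$D(v,v')=\rho^2(\delta_{ll'}-\sigma\sigma')\langle x,x'\rangle .$$

This is zero if they come from the same basis, and has modulus at most $2\rho^2\mu=1$ otherwise. By (7) and (1) we get $\|D\|\le1$. Since $A-D$ has rank $2m$, the first inequality follows.

Let $B$ be convex of rank at most $r$. Put $X=A-B$ and $b=\|X\|$, and let $t_l,t_*$ be the traces of $X$ on $H_l,H_*$. Sum $X[v]$ over the $2m$ vectors (6) with a given $l$. The mixed terms cancel, because $\sum_xX(x^{(l)},x^{(*)})$ is the same for every orthonormal basis. The sum is therefore $2\rho^2(t_l+t_*)$, whence

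$$|t_l+t_*|\le2\mu mb .$$

Convexity of $B$ gives $t_0\le0$. So $t_l\le4\mu mb$ for all $l$, and

$$\operatorname{tr}_FB\ge Lm(1-4\mu b).\tag{8}$$

Choose an $r$-dimensional subspace $W\subset F$ containing the range of the compression of $B$ to $F$. Let $y$ be a standard Gaussian vector in $W$. Summing over the vectors in (7), we have

$$\sum\mathbb E\langle y,x^{(l)}\rangle^4=3\sum|P_Wx^{(l)}|^4\le3\sum|P_Wx^{(l)}|^2=6r .$$

Consequently

$$\mathbb E\|y\|^2\le\mathbb E|y|^2+\rho^2\,\mathbb E\max\langle y,x^{(l)}\rangle^2\le r+\rho^2\sqrt{6r}\le3r .$$

Hence $\operatorname{tr}_FB-r=-\mathbb EX[y]\le3rb$. Together with (8) and $r\le\mu Lm$, this gives $1-4\mu b\le\mu(1+3b)$, as required. □

**Theorem 4.2.** *(i) There is an absolute constant $c>0$ such that, for every $k$, some positive definite form $A$ on a normed space of dimension $O(k^{3/2})$ satisfies*

$$a_k^+(A)\ge c\sqrt k\,a_k^s(A)>0 .$$

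*(ii) For every $\beta\ge1$ there is $\gamma>0$ such that, for all large $k$, some positive definite form $A$ on a finite dimensional normed space satisfies*

$$a_r^+(A)>\beta\,a_k^s(A)\quad\text{for all }r\le e^{\gamma k}.$$

**Proof.** (i) For $k<8192$, use the scalar product of $\mathbb R^{k+1}$ and a small enough $c$. Otherwise choose a power $m$ of $4$ with $2m\le k<8m$, so that $m\ge4096$. The Kerdock construction [3] gives $m/2+1$ orthonormal bases of $\mathbb R^m$ with $|\langle x,x'\rangle|=m^{-1/2}$ for vectors from different bases. Proposition 4.1 applies with $\mu=m^{-1/2}$, $L=8\sqrt m$ and $r=k$. It gives $a_k^s(A)\le1$ and $a_k^+(A)\ge(\sqrt m-1)/7$.

(ii) Take $\mu=1/(9\beta)$, $m=\lfloor k/2\rfloor$ and $L=\lfloor e^{\mu^2m/5}\rfloor$. Two independent uniform unit vectors satisfy $|\langle x,x'\rangle|>\mu$ with probability at most $2e^{-\mu^2m/2}$. For large $m$, a union bound shows that $2(L+1)$ independent random orthonormal bases satisfy the hypothesis of Proposition 4.1 with positive probability. Since $(1-\mu)/(7\mu)>\beta$ and $a_r^+$ is nonincreasing in $r$, we may take $\gamma=\mu^2/11$. □

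## 5. Rigid Extensions of a Scalar Product

To treat kernels we need nearly equal traces on *all* subspaces of a given dimension. We shall attach to a Euclidean space one auxiliary space for each subspace in a net. The difficulty is to keep an extension of the scalar product bounded on every pair of auxiliary spaces.

The tools come from the theory of Grothendieck's inequality. The iteration of Riesz products follows an idea of Blei [2]. The use of Kashin decompositions to attach quotients of $L_1$ is inspired by Pisier [12].

Finite sets carry the uniform probability. A linear map $p$ from $L_2(\Omega)$ to a Euclidean space $H$ is called *admissible* if $\|p\|\le1$ and every $h\in H$ equals $pf$ for some $f$ with $\|f\|_\infty\le C_0|h|$. Here $C_0\ge1$ is an absolute constant, large enough for the two examples below. By the Hahn-Banach theorem, if $\|f\|_2\le C\|f\|_1$ on a subspace, then the orthogonal projection onto it has this lifting property with constant $C$.

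**(a)** Let $\Omega=\{-1,1\}^N$, $H=\mathbb R^N$ and $pf=\mathbb E[f(\varepsilon)\varepsilon]$. This map is admissible by Khintchine's inequality.

**(b)** By Kashin's theorem ([10], [13, Chapter 6]), a random $2N$-dimensional subspace of $L_2(\{1,\dots,3N\})$ satisfies $\|f\|_2\le C\|f\|_1$ with probability greater than $1/2$, for an absolute $C$. So there is an orthogonal decomposition $G_0\oplus G_1\oplus G_2$ into $N$-dimensional subspaces such that this inequality holds on $G_0\oplus G_1$ and on $G_0\oplus G_2$. Let $P_i$ be the corresponding projections. Let $\Omega$ consist of two copies of $\{1,\dots,3N\}$, and put

$$p(f',f'')=2^{-1/2}\big((P_0+P_1)f',\,(P_0+P_2)f''\big)\in H=(G_0\oplus G_1)\times(G_0\oplus G_2).$$

This map is admissible. We identify $\mathbb R^N$ isometrically with $\{(h,h):h\in G_0\}\subset H$. Then

$$\langle f',f''\rangle=|p(f',f'')|^2\quad\text{whenever }p(f',f'')\in\mathbb R^N .\tag{9}$$

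For a function of two variables, $p\otimes I$ means that $p$ acts in the first variable, and $I\otimes p$ that it acts in the second.

**Lemma 5.1.** *Let $p:L_2(\Omega)\to H$ be admissible and let $(\Omega',p')$ be of type (a). Let $u:\Omega'\to H$ and $v:\Omega\to\mathbb R^N$ satisfy $|u|,|v|\le b$ pointwise and $(I\otimes p')u=(p\otimes I)v$. Then some $K:\Omega\times\Omega'\to\mathbb R$ satisfies*

$$(p\otimes I)K=u,\qquad(I\otimes p')K=v,\qquad|K|\le C_1b,$$

*where $C_1\ge1$ is an absolute constant.*

**Proof.** Lift each $u(\varepsilon)$ to obtain $K_0$ with $(p\otimes I)K_0=u$ and $|K_0|\le C_0b$. After subtracting the data of $K_0$ and rescaling, we may assume $u=0$, $(p\otimes I)v=0$ and $|v|\le1$.

Put $L(\omega,\varepsilon)=\langle v(\omega),\varepsilon\rangle$. Then $(p\otimes I)L=0$, $(I\otimes p')L=v$, and $\mathbb E_\varepsilon L^4\le3$ for each $\omega$. For $\tau>0$ let

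$$R=L\,1_{\{|L|>\tau\}},\qquad s(\varepsilon)=\|R(\cdot,\varepsilon)\|_2 .$$

We have $\mathbb E_\varepsilon R^2\le3/\tau^2$ for each $\omega$, hence $\mathbb Es^2\le3/\tau^2$. Choose $\tilde R$ with $(p\otimes I)\tilde R=(p\otimes I)R$ and $|\tilde R(\omega,\varepsilon)|\le C_0s(\varepsilon)$. Put

$$K_1=(L-R+\tilde R)\,1_{\{s\le1\}} .$$

Then $(p\otimes I)K_1=0$ and $|K_1|\le\tau+C_0$. For each $\omega$, using Hölder's inequality on $\{s>1\}$,

$$\|(L-K_1)(\omega,\cdot)\|_2\le(1+C_0)\sqrt3/\tau+\sqrt{3/\tau}.$$

Fix $\tau$ so that this is at most $1/2$. The remainder $v-(I\otimes p')K_1$ is annihilated by $p\otimes I$ and is bounded by $1/2$. Repeat the construction with it and sum the geometric series. □

Fix $n\ge1$ and put $t=1/(8C_1^2)$. We define a *chain* of length $J\ge3$ as follows. Let $N_1=n$ and $N_{j+1}=2^{N_j}$. Take $(\Omega_j,p_j)$ with $N=N_j$, of type (a) for $j<J$ and of type (b) for $j=J$.

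For $j<J$, index the coordinates of $\mathbb R^{N_{j+1}}$ by the subsets $\alpha$ of $\{1,\dots,N_j\}$. With the Walsh coefficients $\hat f(\alpha)=\mathbb E[f(\varepsilon)\prod_{i\in\alpha}\varepsilon_i]$, define $\lambda_j:L_2(\Omega_j)\to\mathbb R^{N_{j+1}}$ by

$$(\lambda_jf)_\alpha=\sqrt2\,t^{(|\alpha|-1)/2}\hat f(\alpha)\ \text{ if }|\alpha|\ge2,\qquad(\lambda_jf)_\alpha=0\ \text{ otherwise}.$$

Thus $\lambda_j$ annihilates linear functions, and $\|\lambda_j\|\le1/(2C_1)$. On the disjoint union $\Omega$ of the $\Omega_j$ consider the function spaces

$$Z=\{f=(f_j):p_{j+1}f_{j+1}=\lambda_jf_j\text{ for }j<J\},\qquad Z^0=\{f\in Z:p_1f_1=0\}.$$

Define $g:\Omega\to\mathbb R^n$ by $g(\omega)=\omega$ on $\Omega_1$ and $g=0$ elsewhere. For $\theta\in\mathbb R^n$, the function $f=\langle\theta,g\rangle$ belongs to $Z$ and has $p_1f_1=\theta$.

**Lemma 5.2.** *For every chain there is $\kappa:\Omega\times\Omega\to\mathbb R$ with $\sum|\kappa|\le4/t$ and*

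$$\sum_{\omega,\omega'}\kappa(\omega,\omega')f(\omega)f(\omega')=|p_1f_1|^2,\qquad f\in Z .$$

**Proof.** For $j<J$ define on $\Omega_j\times\Omega_j$

$$\kappa_j(\varepsilon,\varepsilon')=\frac{4^{-N_j}}t\Big(\prod_i(1+t\varepsilon_i\varepsilon_i')-1\Big).$$

Then $\sum|\kappa_j|\le2/t$. For $f\in Z$, the value of this quadratic form at $f_j$ is

$$\sum_{\alpha\ne\emptyset}t^{|\alpha|-1}\hat f_j(\alpha)^2=|p_jf_j|^2+\tfrac12|p_{j+1}f_{j+1}|^2 .$$

By (9), there is $\kappa_J$ on $\Omega_J\times\Omega_J$ with $\sum|\kappa_J|=1$ whose value at $f_J$ is $|p_Jf_J|^2$. Take $\kappa=\sum_j(-1/2)^{j-1}\kappa_j$. The sum of the values telescopes. □

**Lemma 5.3.** *Fix a chain. For every sufficiently long second chain, denoted by primes, and every $n\times n$ matrix $\Lambda$ of Euclidean operator norm at most $n^{-1/2}$, there is $Q\in Z^0\otimes Z'^0$ such that*

$$|\langle g(\omega),\Lambda g'(\omega')\rangle+Q(\omega,\omega')|\le C_1\quad\text{on }\Omega\times\Omega'.$$

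**Proof.** We construct a function $K$ on $\Omega\times\Omega'$ through its blocks $K_{ij}$ on $\Omega_i\times\Omega'_j$. For $i\le J$ and $j<J'$ we require

$$(p_i\otimes I)K_{ij}=u_{ij}:=\begin{cases}\Lambda g'|_{\Omega_j'},&i=1,\\(\lambda_{i-1}\otimes I)K_{i-1,j},&i>1,\end{cases}\tag{10}$$

$$(I\otimes p_j')K_{ij}=v_{ij}:=\begin{cases}\Lambda^Tg|_{\Omega_i},&j=1,\\(I\otimes\lambda'_{j-1})K_{i,j-1},&j>1,\end{cases}\tag{11}$$

together with $|K_{ij}|\le C_12^{2-i-j}$.

Proceed by induction on $i+j$. The tensors $(I\otimes p_j')u_{ij}$ and $(p_i\otimes I)v_{ij}$ agree in each case:

- If $i=j=1$, both equal $\Lambda$.
- If $i,j>1$, both equal $(\lambda_{i-1}\otimes\lambda'_{j-1})K_{i-1,j-1}$.
- Otherwise both vanish, because $g$ and $g'$ are linear on the first level and zero on the others.

Moreover $|u_{ij}|,|v_{ij}|\le2^{2-i-j}$. This follows from $|g|,|g'|\le\sqrt n$ when $i=j=1$, and from the bound on the maps $\lambda,\lambda'$ otherwise. Lemma 5.1 now supplies $K_{ij}$.

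It remains to define $K$ on $\Omega\times\Omega'_{J'}$. Put

$$v(\omega)=\lambda'_{J'-1}\big(K(\omega,\cdot)|_{\Omega'_{J'-1}}\big).$$

Then $|v|\le2^{1-J'}$. The coordinates of $v$ belong to $Z^0$, by (10) and $J'\ge3$. Take an orthonormal basis $(e_l)$ of the span of the $v(\omega)$; it has at most $\#\Omega$ elements. Choose $f_l$ with $p'_{J'}f_l=e_l$ and $|f_l|\le C_0$, and set

$$K(\omega,\omega')=\sum_l\langle v(\omega),e_l\rangle f_l(\omega'),\qquad\omega'\in\Omega'_{J'} .$$

These values are bounded by $C_02^{1-J'}\#\Omega$, which is at most $1$ for large $J'$.

Every column $K(\cdot,\omega')$ now belongs to $Z$, and $p_1$ maps its first component to $\Lambda g'(\omega')$. Every row $K(\omega,\cdot)$ belongs to $Z'$, and $p_1'$ maps its first component to $\Lambda^Tg(\omega)$. Hence $Q=K-\langle g,\Lambda g'\rangle$ has its columns in $Z^0$ and its rows in $Z'^0$. □

**Proposition 5.4.** *There is an absolute constant $C_2$ with the following property. Let $G$ be a Euclidean space of finite dimension at least $2n$, and let $\Sigma$ be a skew operator on $G$ of norm at most $1$. Then there are a finite dimensional normed space $E=G\oplus G'$ and a form $D$ on $E$, symmetric if $\Sigma=0$, such that $\|D\|\le C_2$ and*

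$$D(u,y+z)=\langle u+\Sigma u,y\rangle\qquad(u,y\in G,\ z\in G').\tag{12}$$

*Moreover*

$$|\operatorname{tr}_WX-\operatorname{tr}_{W'}X|\le C_2\sqrt n\,\|X\|\tag{13}$$

*for every symmetric form $X$ on $E$ and all $n$-dimensional subspaces $W,W'\subset G$ on which the bilinear form $\langle\Sigma\cdot,\cdot\rangle$ vanishes.*

**Proof.** On $\tilde G=G\oplus\mathbb R^n$ consider the form $D_0$ of the operator $(I+\Sigma)\oplus(-I)$, whose Euclidean norm is at most $2$. Choose a finite $1/n$-net, for the operator norm, in the set of isometries $U:\mathbb R^n\to G$ with $U^T\Sigma U=0$. List as $T_1,\dots,T_q$ the maps

$$x\mapsto\tfrac12(Ux,\pm x),$$

with $U$ in the net and both signs. The forms $D_0(T_a\cdot,T_b\cdot)$ have Euclidean norm at most $1$, and vanish for $a=b$.

Assign a chain to each index $a$. Let the lengths increase so fast that Lemma 5.3, transposed if necessary, applies to every pair. For $a\ne b$ we obtain $Q_{ab}\in Z_a^0\otimes Z_b^0$ with

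$$|n^{-1/2}D_0(T_ag_a(\omega),T_bg_b(\omega'))+Q_{ab}(\omega,\omega')|\le C_1 .\tag{14}$$

Put $E=\tilde G\oplus\bigoplus_a(Z_a^0)^*$, and let $G'$ be the sum of the summands other than $G$. For $\omega$ in chain $a$, let $\delta_\omega\in(Z_a^0)^*$ be evaluation at $\omega$. Give $E$ the norm generated by the vectors

$$x_{a,\omega}=n^{-1/4}T_ag_a(\omega)+\delta_\omega$$

and by the Euclidean ball of $\tilde G$ of radius $n^{-1/4}$.

Regard $Q_{ab}$ as a bilinear form on $(Z_a^0)^*\times(Z_b^0)^*$. Extend all forms by zero on the other summands, and let $D=D_0+\sum_{a\ne b}Q_{ab}$. Then (12) holds. The value $D(x_{a,\omega},x_{b,\omega'})$ is zero for $a=b$, and is bounded by (14) for $a\ne b$. If one of two generators lies in the ball, the value of $D$ has modulus at most $2$. So $\|D\|\le\max(C_1,2)$ by (1). If $\Sigma=0$, replace $D$ by its symmetric part.

For $\varphi\in E^*$, the function $f(\omega)=\varphi(x_{a,\omega})$ belongs to $Z_a$, and $p_1f_1=n^{-1/4}(\varphi(T_ae_i))_{i\le n}$. Every symmetric form $X$ is a linear combination of forms $\varphi\otimes\varphi$. Hence Lemma 5.2 gives

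$$n^{-1/2}\Big|\sum_iX[T_ae_i]\Big|=\Big|\sum_{\omega,\omega'}\kappa(\omega,\omega')X(x_{a,\omega},x_{a,\omega'})\Big|\le\frac4t\|X\|.$$

Adding the sums for the two signs, we get for each $U$ in the net

$$\Big|\sum_iX[Ue_i]+\operatorname{tr}_{\mathbb R^n}X\Big|\le\frac{16}t\sqrt n\,\|X\|.$$

On $\tilde G$ we have $|X(y,y')|\le\sqrt n\,\|X\|\,|y|\,|y'|$. Passing from the net to any isometry with $U^T\Sigma U=0$ therefore changes the sum by at most $2\sqrt n\,\|X\|$. This proves the proposition with $C_2=32/t+4$. □

## 6. Forms with Large Kernels

Let $E=G\oplus G'$ be as in Proposition 5.4, and fix a Euclidean norm on $G'$. For a convex form $A_0$ on $G$, define convex forms on $E$ by

$$A_M[y+z]=A_0[y]+M|z|^2\qquad(y\in G,\ z\in G',\ M=1,2,\dots).$$

**Lemma 6.1.** *If $d_k^s(A_M)<b$ for all $M$, there are a symmetric form $X$ with $\|X\|\le b$ and a $k$-dimensional subspace $Y\subset G$ such that*

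$$X(u,y)=A_0(u,y)\qquad(u\in Y,\ y\in G).\tag{15}$$

*If $d_k^+(A_M)<b$ for all $M$, we may also require $X[y]\le A_0[y]$ on $G$.*

**Proof.** Choose symmetric, respectively convex, forms $B_M$ with $\|A_M-B_M\|<b$, and $k$-dimensional subspaces $Y_M\subset\ker B_M$. Along a subsequence, $A_M-B_M\to X$ and $Y_M\to Y$. For unit vectors $u\in Y_M$ we have $\|A_Mu\|\le b$, so their components in $G'$ are $O(1/M)$. Thus $Y\subset G$. The remaining assertions follow by passing to the limit, since $A_M(\cdot,y)$ does not depend on $M$ for $y\in G$. □

The next theorem shows that (3) has the optimal order in two different ways.

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following properties.*

*(i) For all $N\ge k\ge1$, some positive definite form $A$ on a finite dimensional normed space satisfies*

$$d_k^+(A)\ge c\sqrt k\,d_N^s(A)>0 .$$

*(ii) For every $k\ge1$, some positive definite form $A$ on a finite dimensional normed space satisfies*

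$$d_k^s(A)\ge c\sqrt k\,d_k(A)>0 .$$

**Proof.** For $k<10$, use the scalar product of a Euclidean space and $c\le1/3$. Assume $k\ge10$.

(i) Let $n=\lfloor k/2\rfloor$, and let $G=F\oplus W'$ be an orthogonal sum with $\dim F=N$ and $\dim W'=n$. Apply Proposition 5.4 with $\Sigma=0$, and take $A_0[y]=|P_Fy|^2$. By (12), the symmetric form $A_M-D$ has $F$ in its kernel. Hence $d_N^s(A_M)\le C_2$ for every $M$.

Suppose that $d_k^+(A_M)<b$ for every $M$, and take $X,Y$ from Lemma 6.1. Since $\dim(Y\cap F)\ge k-n\ge n$, there is an $n$-dimensional subspace $W\subset Y\cap F$. Then

$$\operatorname{tr}_WX=n,\qquad\operatorname{tr}_{W'}X\le0 .$$

By (13), $b\ge\sqrt n/C_2$. Thus $d_k^+(A_M)\ge\sqrt n/(2C_2)$ for some $M$, which proves (i).

(ii) Let $n=\lfloor k/10\rfloor$ and $G=\mathbb R^k\times\mathbb R^k$. Let $\Delta$ be diagonal, with $\lceil k/2\rceil$ entries $1/3$ and $\lfloor k/2\rfloor$ entries $2/3$. Take

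$$A_0=\begin{pmatrix}I&\Delta\\\Delta&I\end{pmatrix},\qquad\Sigma=\begin{pmatrix}0&\Delta\\-\Delta&0\end{pmatrix},$$

and apply Proposition 5.4. The operator $A_0-I-\Sigma$ has a $k$-dimensional kernel. By (12), $d_k(A_M)\le C_2$ for every $M$.

Suppose that $d_k^s(A_M)<b$ for every $M$, and take $X,Y$ from Lemma 6.1. Let $X_G$ be the operator on $G$ which represents the restriction of $X$, with eigenvalues $\xi_1\ge\dots\ge\xi_{2k}$. A skew form on a $2n$-dimensional space vanishes on some $n$-dimensional subspace. Apply this fact to the spans of the first and of the last $2n$ eigenvectors. Then (13) gives

$$\xi_{2n}-\xi_{2k+1-2n}\le2\eta,\qquad\eta=\frac{C_2b}{2\sqrt n}.$$

So, for some $\xi$, we have $|X_Gu-\xi u|\le\eta|u|$ on a subspace of $G$ of codimension $4n$. Its intersection with $Y$ has dimension at least $k-4n>\lceil k/2\rceil$, and there $X_Gu=A_0u$ by (15). Therefore $A_0$ has more than $\lceil k/2\rceil$ eigenvalues in $[\xi-\eta,\xi+\eta]$, counted with multiplicity.

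The eigenvalues of $A_0$ are $1/3,\,2/3,\,4/3,\,5/3$, each of multiplicity at most $\lceil k/2\rceil$. Hence $2\eta\ge1/3$, that is, $b\ge\sqrt n/(3C_2)$. Thus $d_k^s(A_M)\ge\sqrt n/(4C_2)$ for some $M$, which proves (ii). □

In corank $k$, imposing symmetry can therefore cost a factor of order $\sqrt k$, and so can passing from symmetric to convex forms. By (3), the product of these two losses never exceeds $\sqrt k$ for any single convex form.
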